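# An elementary proof of the storage capacity for correlated patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the formula of López, Schröder and Opper for the capacity of a perceptron storing correlated pairs of patterns, for every overlap $-1<R\le1$ and every stability $\kappa\ge0$. For $\kappa=0$ it follows from the probability that two arcs of a circle overlap. For general $\kappa$ it follows from an exact identity which reduces to the power series of the exponential function. No replicas, comparison inequalities or kinematic formulae are used.

&nbsp;

A perceptron with $N$ couplings can store about $2N$ independent random patterns. Cover (1965) obtained this number by counting. Gardner (1988) used replicas to find how it decreases when a stability $\kappa$ is required. López, Schröder and Opper (1995) extended her calculation to patterns which come in pairs of overlap $R$, assuming replica symmetry.

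The simplest earlier derivation of their result that we know is due to Rotondo *et al* (2020), who adapted Cover's recursion to pairs. It treats only $\kappa=0$, and one of its coefficients is obtained by a mean-field argument. Rigorous proofs can be assembled from general theorems. For $\kappa=0$ one can use the conic kinematic formula (Amelunxen *et al* 2014). For $\kappa\ge0$ one can adapt the proof of Gardner's formula by Stojnic (2013), which combines convex duality with two applications of the min–max inequality of Gordon (1988). In either case the main work lies in the quoted theorem. In this letter we give a direct proof which needs no theorem of this kind.

We absorb the outputs into the patterns $\xi_1,\dots,\xi_p\in\mathbb R^N$. Let $P_N$ be the probability that the version space has positive volume, that is, that some $J$ with $J^2=N$ satisfies

$$
N^{-1/2}J\cdot\xi_\mu>\kappa\qquad(\mu=1,\dots,p). \tag{1}
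$$

Throughout, $\kappa\ge0$. We say that the capacity is $\alpha_c$ if, as $N\to\infty$ with $p/N\to\alpha$, $P_N$ tends to 1 for $\alpha<\alpha_c$ and to 0 for $\alpha>\alpha_c$.

The patterns form $p/2$ independent pairs $(\xi,\xi')$, and we treat both usual versions of the model. In the *fixed overlap ensemble* each pair is uniformly oriented, with $\xi^2=\xi'^2=N$ and $\xi\cdot\xi'=NR$. In the *Gaussian ensemble* the components $(\xi_i,\xi_i')$ are independent pairs of standard Gaussians with correlation $R$.

Write $Dx$ for the standard Gaussian measure, and put $a=\kappa+x$ and $b=\kappa+Rx+\sqrt{1-R^2}\,z$. We shall prove that *in both ensembles, for $-1<R\le1$ and $\kappa\ge0$,*

$$
\alpha_c^{-1}(R,\kappa)=\frac12\int Dx\int Dz\;d^2,\qquad
d^2=\begin{cases}
0& a\le0,\ b\le0\\
a^2& a>0,\ b\le Ra\\
b^2& b>0,\ a\le Rb\\[2pt]
\dfrac{a^2-2Rab+b^2}{1-R^2}&\text{otherwise,}
\end{cases}\tag{2}
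$$

*and in particular*

$$
\alpha_c^{-1}(R,0)=\frac14+\frac{\phi}{2\pi},\qquad \phi=\arccos R. \tag{3}
$$

Equation (2) combines the expressions of López *et al* for positive and negative $R$. Their integration limits $x_0,z_0,z_1,z_2$ are the lines $a=0$, $b=0$, $b=Ra$ and $a=Rb$.

&nbsp;

We begin with the special case (3), which has a very short proof of its own. Take $\kappa=0$ and fixed overlaps. A pair demands that the projection of $J$ onto a uniformly random plane lie in a uniformly rotated open sector of angle $\pi-\phi$. We claim that $P_N$ is unchanged if, for every pair but the first, this sector is replaced by a uniformly random *subspace* of the plane, of codimension

$$
X=0,\ 1,\ 2\qquad\text{with probabilities}\qquad \frac{\pi-\phi}{2\pi},\quad \frac12,\quad \frac{\phi}{2\pi}. \tag{4}
$$

Replace the pairs one at a time. At each step the other constraints define a convex cone which is open in its linear span and, because of the first pair, omits the origin. Almost surely its projection onto the plane is empty, the whole plane, or a sector of some angle $\beta\in[0,\pi]$ without its apex. In the first two cases the replacement makes no difference. In the third, the old constraint can be met when two arcs of lengths $\beta$ and $\pi-\phi$ overlap, which has probability $(\beta+\pi-\phi)/2\pi$. The new constraint can be met with probability

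$$
\frac{\pi-\phi}{2\pi}\cdot1+\frac12\cdot\frac\beta\pi+\frac\phi{2\pi}\cdot0 .
$$

These two numbers are equal, which proves the claim.

After all replacements $J$ is confined to a uniformly random subspace of dimension $\max(N-S,0)$, where $S$ is a sum of $p/2-1$ independent copies of $X$. The first pair can be stored there almost surely if the dimension is at least 2, with probability $1-\phi/\pi$ if it is 1, and never if it is 0. Thus

$$
P_N=\Pr(S\le N-2)+(1-\phi/\pi)\Pr(S=N-1). \tag{5}
$$

Since $\langle X\rangle=1/2+\phi/\pi$, Chebyshev's inequality gives (3). Equation (5) is the formula found by Rotondo *et al*, which is therefore exact. In the Gaussian ensemble the angle of each pair is random and independent of its orientation. The same argument then applies with $\phi$ replaced by its mean, which tends to $\arccos R$.

&nbsp;

We now turn to general $\kappa\ge0$. It costs nothing to allow Gaussian patterns with any positive definite correlation matrix $C$. Choose a basis $v_1,\dots,v_p$ of $\mathbb R^p$ with Gram matrix $C$. Then we may take $\xi_\mu=G^Tv_\mu$, where $G$ is a $p\times N$ matrix of independent standard Gaussians. Because $\kappa\ge0$, (1) is solvable exactly when the ellipsoid $\{Gw:|w|\le1\}$ meets

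$$
K=\{u\in\mathbb R^p:\ v_\mu\cdot u>\kappa\ \text{ for all }\mu\}.
$$

For fixed $p$ and $C$, the probability $P_N$ is non-decreasing in $N$.

We compare the ellipsoid with the closed ball of radius $\rho>0$ around a standard Gaussian point $g\in\mathbb R^p$. This ball meets $K$ exactly when $\Delta=\operatorname{dist}(g,K)$ is less than $\rho$. With $M_j=\int_0^\infty r^je^{-r^2/2}\,dr$, we shall show that

$$
\Pr(\Delta<\rho)=\sum_{N=1}^\infty W_NP_N,\qquad W_N=\frac{\rho^{N-1}e^{-\rho^2/2}}{2M_N}. \tag{6}
$$

The weights are concentrated near $N=\rho^2$, so (6) will say that storage requires about $\Delta^2$ couplings.

The first step is to sort both sides of (6) by the patterns of least stability. Let $E$ be either the ball or the ellipsoid. For a set $I$ of $k\ge1$ indices, let $L$ be the span of the $v_\mu$ with $\mu\in I$. Let $e\in L$ be the unit vector which has the same positive scalar product $\gamma$ with each of them. An *$I$-contact* of $E$ is a triple $(t,\nu,y)$, consisting of a number $t>0$, a unit vector $\nu\in L$ with $\nu_1:=\nu\cdot e>0$, and a vector $y\in L^\perp$, such that

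$$
u=te+y\quad\text{maximizes }\ \nu\cdot u\ \text{ over }E .
$$

The maximum $t\nu_1$ is positive, so for either body the maximizer is unique. We call the contact *good* if

- $\gamma t>\kappa$;
- $\nu$ is a combination of the $v_\mu$, $\mu\in I$, with strictly positive coefficients;
- $v_\mu\cdot u>\gamma t$ for every $\mu\notin I$.

These conditions involve only the triple, and not $E$. We shall see below that $E$ almost surely has at most one $I$-contact, and that this contact has a density. Granting this, we have

$$
\Pr(E\text{ meets }K)=\sum_I\Pr(E\text{ has a good }I\text{-contact}). \tag{7}
$$

Indeed, a good contact gives a point $u\in E\cap K$. Every other point of $E$ has a smaller scalar product with $\nu$, and hence with some $v_\mu$, $\mu\in I$. So $u$ is the unique maximizer of $\min_\mu v_\mu\cdot u$ over $E$, and $I$ is the set of indices attaining the minimum. The events on the right of (7) are therefore disjoint.

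Conversely, suppose that $E$ meets $K$. Let $u$ maximize $\min_\mu v_\mu\cdot u$ over $E$, and call $\mu$ active if it attains the minimum. The convex set $E-u$ misses the open cone $\{u':v_\mu\cdot u'>0\text{ for all active }\mu\}$, since otherwise a small step would improve $u$. Separating these two sets gives an outer unit normal $\nu$ of $E$ at $u$ which is a non-negative combination of active $v_\mu$. If $I$ is the set of indices with positive coefficient, then $u$ and $\nu$ define an $I$-contact. It is good unless $v_\mu\cdot(te+y)=\gamma t$ for some $\mu\notin I$. As $v_\mu\notin L$, such a tie confines $y$ to a hyperplane of $L^\perp$ for each $t$, and has probability zero. This proves (7).

The second step is to find the density of the $I$-contact for each body. Write $\nu=\nu_1e+\nu'$ and use $(t,\nu',y)$ as coordinates. We abbreviate

$$
f_0=(2\pi)^{-p/2}e^{-(t^2+y^2)/2}.
$$

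For the ball, $(t,\nu,y)$ is a contact exactly when $g=te-\rho\nu+y$. The map $(t,\nu',y)\mapsto g$ is injective with Jacobian $\rho^{k-1}$, so the density is

$$
f_{\rm ball}=f_0\;\rho^{k-1}e^{-\rho^2/2}\;e^{\rho t\nu_1}. \tag{8}
$$

For the ellipsoid, use an orthonormal basis of $\mathbb R^p$ which begins with $e$ and whose first $k$ vectors span $L$. Let $G_1\in\mathbb R^N$ be the first row of $G$, and let $B$ be the matrix of the next $k-1$ rows. Write $\nu\propto(1,-\eta)$ with $\eta\in\mathbb R^{k-1}$. The maximizer of $\nu\cdot u$ is $Gw$, where $w$ is the unit vector along $G^T\nu\propto G_1-B^T\eta$, and a contact requires $Bw=0$. For $N<k$ this is almost surely impossible. For $n=N-k\ge0$ it says that $B^T\eta$ is the orthogonal projection of $G_1$ onto the row space of $B$. There is then exactly one contact, and $t=|G_1-B^T\eta|$.

Let $\chi_j$ denote the length of a standard Gaussian vector in $\mathbb R^j$; its density is $r^{j-1}e^{-r^2/2}/M_{j-1}$. The three parts of the contact have the following laws.

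(i) The vector $y$ is obtained by applying the last $p-k$ rows of $G$ to a unit vector $w$ which depends only on the first $k$ rows. So $y$ is standard Gaussian and independent of $(t,\nu)$.

(ii) Given $B$, the number $t$ is the length of the component of $G_1$ orthogonal to the rows of $B$. So $t\sim\chi_{n+1}$, independently of $B$ and $\eta$.

(iii) Let $k\ge2$. Given $B$, the vector $\eta$ is centred Gaussian with covariance $(BB^T)^{-1}$. Its first component has variance $s^{-2}$, where $s\sim\chi_{n+2}$ is the distance of the first row of $B$ from the span of the others. The unconditional law of $\eta$ is rotation invariant, and hence determined by the law of one component. Therefore $-\eta$ is distributed as $\zeta/s$, with $\zeta$ an independent standard Gaussian vector in $\mathbb R^{k-1}$, and $\nu$ is distributed as the direction of $(s,\zeta)$. In polar coordinates, with surface element $d\nu'/\nu_1$, we find that $\nu'$ has density

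$$
(2\pi)^{-(k-1)/2}\,\nu_1^{\,n}\,M_N/M_{n+1}.
$$

For $k=1$, where $\nu=e$, this expression correctly equals 1.

From $M_0=\sqrt{\pi/2}$, $M_1=1$ and $M_{j+1}=jM_{j-1}$ we have $M_nM_{n+1}=n!\sqrt{\pi/2}$. The product of the three densities is thus

$$
f_N=f_0\;2M_N\,\frac{(t\nu_1)^{N-k}}{(N-k)!}\qquad(N\ge k). \tag{9}
$$

Expanding the last exponential in (8) now gives

$$
f_{\rm ball}=\sum_{N\ge k}W_Nf_N .
$$

We integrate over the good triples and sum over $I$. By (7), the result is (6).

&nbsp;

To extract the capacity, put $F_N=\Pr(\chi_N<\rho)$ and $F_0=1$. This sequence decreases to zero, and an integration by parts gives $2W_N=F_{N-1}-F_{N+1}$. Hence $\sum_{j\ge N}W_j=(F_{N-1}+F_N)/2$ lies between $F_N$ and $F_{N-1}$. Since $P_N$ is non-decreasing, (6) implies

$$
F_NP_N\ \le\ \Pr(\Delta<\rho)\ \le\ P_N+F_N. \tag{10}
$$

Suppose that $p/N\to\alpha$ and that $\Delta^2/p$ tends in probability to a constant $\delta$. Choose $\rho^2=N(1+\alpha\delta)/2$. If $\alpha\delta<1$, then $F_N\to0$ and $\Pr(\Delta<\rho)\to1$, so $P_N\to1$. If $\alpha\delta>1$, then $F_N\to1$ and $\Pr(\Delta<\rho)\to0$, so $P_N\to0$. We conclude that

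$$
\alpha_c^{-1}=\lim_{p\to\infty}\Delta^2/p . \tag{11}
$$

For Gaussian pairs with $|R|<1$, the set $K$ is an orthogonal product of $p/2$ congruent plane wedges. By the law of large numbers, the limit (11) is half the mean square distance from a Gaussian point $g\in\mathbb R^2$ to one wedge. The deficits $a=\kappa-v_1\cdot g$ and $b=\kappa-v_2\cdot g$ have the joint law used in (2). In the four cases listed there, the nearest point of the closed wedge is respectively $g$, $g+av_1$, $g+bv_2$ and the apex, and the squared distance is $d^2$. For $R=1$ we delete the duplicates and apply (11) to $p/2$ independent patterns. This proves (2) in the Gaussian ensemble.

It remains to pass to fixed overlaps. Let $|R|<1$, and let $C_R$ be the $2\times2$ correlation matrix with off-diagonal entry $R$. Write a Gaussian pair of correlation $R'\in(-1,1)$ as a $2\times N$ matrix $\Xi$, and put

$$
A=C_R^{1/2}\,(\Xi\,\Xi^T/N)^{-1/2}.
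$$

Then $A\Xi$ is uniformly oriented and has Gram matrix $NC_R$, so it is a pair from the fixed overlap ensemble. By the fourth-moment bound, $\Xi\,\Xi^T/N$ deviates from $C_{R'}$ by more than a given amount with probability $O(N^{-2})$. Hence all $p/2$ matrices $A$ converge uniformly, in probability, to $C_R^{1/2}C_{R'}^{-1/2}$.

For $R'<R$ this limit has an eigenvalue greater than 1 on $(1,1)$ and an eigenvalue in $(0,1)$ on $(1,-1)$. Its entries are therefore positive and its row sums exceed 1. Any matrix with these two properties preserves the inequalities (1). For $R'>R$ the same holds for the inverse. Up to $o(1)$, the storage probability at fixed overlap $R$ thus lies between the Gaussian ones at any smaller and any larger correlation. Since the integral in (2) is continuous in $R$, (2) follows. For $R=1$ the two ensembles differ only by rescaling the patterns by factors uniformly close to 1, and we use continuity in $\kappa$ instead. The proof is complete.

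&nbsp;

The further results of López *et al* follow quickly. Suppose first that the overlaps are drawn independently from a distribution $P(R)$ on $(-1,1]$. Then (4) and (5) hold with $\phi$ replaced by its mean, and at $\kappa=0$

$$
\alpha_c^{-1}=\int dR\,P(R)\left(\frac14+\frac{\arccos R}{2\pi}\right). \tag{12}
$$

Next, let the Gaussian patterns form independent groups of $m$, with correlation $R$ inside each group. By (11), $\alpha_c^{-1}=\langle\Delta_m^2\rangle/m$, where $\Delta_m$ is the distance for one group. Take $\kappa=0$. For $R=1$ and $R=0$ we have $\langle\Delta_m^2\rangle=1/2$ and $m/2$. As $R\to-1/(m-1)$ the cone of one group shrinks to a half-line, and $\langle\Delta_m^2\rangle\to m-1/2$. The three capacities are $2m$, $2$ and $2m/(2m-1)$.

Finally, let $m\to\infty$ with $Rm\to c\in(-1,\infty)$. In one group take the $v_\mu$ to be the rows of $C^{1/2}$, and write a bar for the average over $\mu$. The fields $h_\mu=-v_\mu\cdot g$ equal $-\sqrt{1-R}\,g_\mu+O(|\bar g|)$, so the averages below converge in probability to Gaussian integrals. The nearest point is $g+\sum_\mu\lambda_\mu v_\mu$, where $\lambda_\mu\ge0$ and $(C\lambda)_\mu\ge\kappa+h_\mu$, with equality whenever $\lambda_\mu>0$. With $r=-Rm\bar\lambda$ and $x_+=\max(x,0)$, this reads

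$$
(1-R)\lambda_\mu=(\kappa+r+h_\mu)_+,\qquad r+\frac{Rm}{1-R}\,\overline{(\kappa+r+h)_+}=0 .
$$

The left side of the second equation increases with $r$, and its limit has slope at least $\min(1,1+c)>0$. Hence $r$ converges to the unique solution $\hat r$ of

$$
\hat r=-c\Lambda,\qquad \Lambda=\int Dx\,(\kappa+\hat r+x)_+ . \tag{13}
$$

It follows that $\Delta_m^2/m=\overline{\lambda(\kappa+h)}$ tends to $\int Dx\,(\kappa+x)(\kappa+\hat r+x)_+$. The apex lies at distance $O(\sqrt m)$ from the origin, so $\Delta_m\le|g|+O(\sqrt m)$ and the convergence also holds in the mean. Thus (11) applies for any number of groups. An integration by parts gives

$$
\alpha_c^{-1}(c,\kappa)=\int_{-\kappa-\hat r}^\infty Dx\ +\ \kappa\Lambda . \tag{14}
$$

For $c\neq0$ the last term is $-\kappa\hat r/c$. The preprint of López *et al* prints it with the opposite sign; the sign in (14) is the one which recovers Gardner's formula at $c=0$. For $\kappa=0$ and $c\to-1$ we have $\hat r\to\infty$, so $\alpha_c$ tends to 1 from above, as they found.

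&nbsp;

In summary, the capacity for correlated pairs can be proved by elementary means for all $\kappa\ge0$. At zero stability a pair acts exactly like zero, one or two random linear equations. At general stability the number of couplings needed is asymptotically the squared distance of one Gaussian point from the set of admissible fields. We make no claim for $\kappa<0$, where the problem is no longer convex.

Several ingredients have counterparts in earlier work. The probabilities (4) are the conic intrinsic volumes of a plane wedge, and the replacement step proves by hand a special case of the conic kinematic formula. Expressions of the form (11) arise in the replica calculations of Chung *et al* (2018) and Wakhloo *et al* (2023), and in Stojnic's proof. Sorting by active constraints is the usual way to prove Steiner formulae for polyhedra, and the law of $\eta$ in (iii) is the classical multivariate $t$ law of regression coefficients. For $\kappa=0$, the identity (6) amounts to the conic Steiner and Crofton formulae (see McCoy and Tropp 2014). For $\kappa>0$ it can be viewed as a resummation over $N$ of the Gaussian kinematic formula for spheres (Taylor 2006, Taylor and Adler 2009). We have not seen it stated in this form, proved in this way, or used to obtain a capacity.
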